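\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[pdfpagemode=UseNone,pdfstartview=FitH]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\II}{\boldsymbol{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand*{\dd}{\,\mathrm{d}}

\title{Conformal predictive distributions from penalized M-quantile regression,
  without splitting or retraining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Full conformal predictive systems retrain the underlying algorithm for every test object,
  split conformal systems withhold part of the data from it,
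  and cross-conformal systems in general lose validity.
  We show that all three drawbacks can be avoided for M-quantile regression
  with a smooth Lipschitz loss and an arbitrary strongly convex penalty.
  It suffices to fit the regression curves to the whole training sequence
  and to count the training observations below each curve.
  These counts give lower and upper predictive distributions
  that are conservatively valid under the IID assumption,
  for every sample size and dimension, however much the curves overfit.
  If the curves cannot cross, which we prove for a class of graph penalties,
  validity is exact, and the system is at the same time
  a full and a leave-one-out cross-conformal predictive system.
  With randomly jittered labels, such systems can be universally consistent
  on standard Borel object spaces.
  By contrast, with equal folds of size at least two,
  a deterministic cross-conformity measure gives exact validity
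  only if it compares observations with its training observations in an order fixed in advance.
\end{abstract}

\section{Introduction}

A conformal predictive system (CPS) \cite{Vovk/etal:2019ML}
turns a regression algorithm into a source of predictive distributions
that are calibrated in probability whenever the observations are IID.
Its definition adds the test object, with each possible label in turn,
to the training sequence and runs the algorithm again.
Vovk, Petej, Nouretdinov, Manokhin, and Gammerman \cite{Vovk/etal:2019}
studied two ways of avoiding this.
Split conformal predictive systems are valid,
but each observation serves either for training or for calibration.
Cross-conformal predictive systems (CCPS) use each observation for both,
but are in general not valid.
That paper also shows that its residual-based systems cannot adapt the shape
of the predictive distribution to the test object,
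and it asks for fully flexible cross-conformal systems.

Later work has clarified this trade-off.
The distribution-free guarantee for cross-conformal prediction and the jackknife+
doubles the significance level \cite{Barber/etal:2021}.
The factor of 2 disappears asymptotically for stable algorithms \cite{Amann/etal:2023},
and it can be traded for a randomly chosen significance level \cite{Gasparin:2026}.
Full conformal prediction can be carried out exactly for some algorithms
\cite{Lei:2019,Gibbs/etal:2025},
approximated with guarantees \cite{Bhattacharyya/etal:2026},
and applied to any procedure that is calibrated in-sample \cite{Allen/etal:2025};
these methods work with the training sequence extended by the test observation.

The main aim of this paper is to show that, for a wide class of underlying algorithms,
one can train and calibrate on the same data, leave out the test object,
and still have validity in finite samples.
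The algorithm fits one curve for each value of a real parameter $u$,
as quantile regression does.
We label each curve by the number of training observations lying below it,
and we read off the predictive distribution from the values of the curves at the test object.
The reason this works is that an observation lying exactly on a curve
has no influence on that curve.
So the curve through a postulated test observation
is the one that retraining would have produced,
and this single curve is enough to bound, and often to determine, its conformal rank.

The property of curves just mentioned is the leaving-out-one lemma
of Craven and Wahba \cite{Craven/Wahba:1979}.
The closest earlier work that we know of is by Gibbs, Cherian, and Cand\`es \cite{Gibbs/etal:2025bias},
who recover the leave-one-out coverage of quantile regression from its dual variables,
use it to adjust the fit, and justify the adjustment asymptotically.
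Our guarantees concern curves selected using the training data
and are non-asymptotic and distribution-free.
Statistically equivalent blocks \cite{Tukey:1947} and the scenario approach \cite{Calafiore/Campi:2005}
also avoid splitting, by making each boundary depend on only some of the observations;
our curves may depend on all observations that are not on them.

Section~\ref{sec:RPS} recalls the definitions.
In Section~\ref{sec:NPS} we introduce neutral predictive systems
and prove their conservative validity.
Section~\ref{sec:M} shows that they can be based on M-quantile regression
with any smooth Lipschitz loss and any strongly convex penalty.
Section~\ref{sec:exact} is devoted to exact validity.
It holds when the curves cannot cross,
as is the case for ridge-penalized fused, isotonic, and Lipschitz regression on a finite graph;
for curves that can cross, and labels that have a conditional density, we prove an exact signed identity.
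In Section~\ref{sec:univ} we bound the error of our predictive distributions
in terms of the error of the curves
and, jittering the labels, obtain a universally consistent CCPS that is exactly valid.
Section~\ref{sec:CCPS} explains why, among CCPS with equal folds
and deterministic conformity measures, the leave-one-out case is special.
Section~\ref{sec:conclusion} lists limitations and open problems.

\section{Randomized predictive systems}
\label{sec:RPS}

Let $\mathbf{X}$ be a measurable space of objects and $\mathbf{Z}:=\mathbf{X}\times\R$;
an observation $z=(x,y)$ has object $x$ and label $y$.
A \emph{bag} is a finite multiset of observations;
$D+z$ and $D-z$ are the results of adding and removing one copy of $z$.
Our systems depend on the training sequence $z_1,\dots,z_n$, $n\ge2$,
only through its bag $D$.
Probabilities refer to $z_1,\dots,z_n$ and a test observation $z=z_{n+1}$
drawn independently from a probability measure $P$,
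and to an independent $\tau$ distributed uniformly on $[0,1]$.
``Increasing'' is understood in the wide sense.

\begin{definition}[\cite{Vovk/etal:2019ML,Vovk/etal:2019}]
  A measurable function $Q(D,(x,y),\tau)\in[0,1]$
  is a \emph{randomized predictive system} (RPS) if:
  \begin{itemize}
  \item[R1]
    it is increasing in $y$ and in $\tau$,
    tends to $0$ as $y\to-\infty$ when $\tau=0$,
    and tends to $1$ as $y\to\infty$ when $\tau=1$;
  \item[R2]
    for every $P$, the distribution of $Q(D,z,\tau)$ is uniform on $[0,1]$.
  \end{itemize}
\end{definition}

We refer to R2 as \emph{exact validity}.
We say that $Q$ is \emph{conservatively valid} if, for every $P$ and every $\alpha\in[0,1]$,
\begin{equation}\label{eq:conservative}
  \Prob\bigl(Q(D,z,1)\le\alpha\bigr)\le\alpha
  \quad\text{and}\quad
  \Prob\bigl(Q(D,z,0)\ge1-\alpha\bigr)\le\alpha.
\end{equation}
In this case all prediction intervals derived from the lower ($\tau=0$)
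and upper ($\tau=1$) predictive distributions have at least their nominal coverage.

We will use the basic fact of conformal prediction \cite{Vovk/etal:2005book}:
if the scores $\alpha_1,\dots,\alpha_{n+1}$ are exchangeable, then
\begin{equation}\label{eq:rank}
  \frac{|\{i\le n\mid\alpha_i<\alpha_{n+1}\}|+\tau|\{i\le n\mid\alpha_i=\alpha_{n+1}\}|+\tau}{n+1}
\end{equation}
is distributed uniformly on $[0,1]$.
A \emph{full CPS} is an RPS of the form \eqref{eq:rank}
with $\alpha_i:=A(D+z,z_i)$ for a measurable function $A$ of a bag and an observation.
Given such an $A$ and a partition of $\{1,\dots,n\}$ into folds $S_1,\dots,S_K$,
the \emph{CCPS} \cite{Vovk/etal:2019} outputs
\begin{equation}\label{eq:CCPS}
  \frac{\beta_1+\dots+\beta_n+\tau}{n+1}.
\end{equation}
Here, for $i\in S_k$, $\beta_i$ is $1$, $\tau$, or $0$
according as $A(D_{-k},z)$ is greater than, equal to, or less than $A(D_{-k},z_i)$,
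and $D_{-k}$ is the bag of the training observations outside $S_k$.

\section{Neutral predictive systems}
\label{sec:NPS}

A \emph{family of curves} is a measurable real-valued function $q(D,u,x)$
of a bag $D$, a \emph{level} $u\in\R$, and an object $x$
that is continuous in $u$ and tends to $\pm\infty$ as $u\to\pm\infty$.
The \emph{curve} fitted to $D$ at level $u$ is $q(D,u,\cdot)$.
Curves at different levels are allowed to cross.

\begin{definition}\label{def:neutral}
  A family of curves is \emph{neutral} if, for all $D$, $u$, and $z=(x,y)$:
  \begin{itemize}
  \item[N1]
    $\sign(y-q(D+z,u,x))=\sign(y-q(D,u,x))$, where $\sign 0:=0$;
  \item[N2]
    if $y=q(D,u,x)$, then $q(D+z,u,\cdot)=q(D,u,\cdot)$.
  \end{itemize}
\end{definition}

Neutrality is not a form of stability:
an observation that is off the curve may move it by any amount.

For a bag $D$ of observations $(x_i,y_i)$ define the in-sample counts
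\begin{align*}
  N^{<}(D,u)&:=|\{i\mid y_i<q(D,u,x_i)\}|,\\
  N^{\le}(D,u)&:=|\{i\mid y_i\le q(D,u,x_i)\}|.
\end{align*}
The \emph{neutral predictive system} (NPS) based on a neutral family $q$ is defined by
\begin{align}
  Q(D,(x,y),0)
  &:=
  \frac{\min\{N^{<}(D,u)\mid q(D,u,x)\ge y\}}{n+1},
  \label{eq:Q0}\\
  Q(D,(x,y),1)
  &:=
  \frac{\max\{N^{\le}(D,u)\mid q(D,u,x)\le y\}+1}{n+1},
  \label{eq:Q1}
\end{align}
the minimum and maximum being over $u$,
and by linear interpolation for $\tau\in(0,1)$.
Only curves fitted to the whole of $D$ enter this definition.

\begin{theorem}\label{thm:main}
  Every NPS satisfies R1 and is conservatively valid.
\end{theorem}

\begin{proof}
  As $y$ grows, the set of levels in \eqref{eq:Q0} shrinks and that in \eqref{eq:Q1} expands,
  so both expressions are increasing in $y$.
  A level with $q(D,u,x)=y$ belongs to both sets,
  so \eqref{eq:Q0} does not exceed \eqref{eq:Q1}.
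  The limits in R1 hold because $N^<(D,u)=0$ for some $u$ and $N^{\le}(D,u)=n$ for some $u$.

  Let $B:=D+z_{n+1}$.
  For $i=1,\dots,n+1$ let $\alpha_i$ be the largest solution $u$ of $q(B,u,x_i)=y_i$.
  These scores are exchangeable,
  and $y_i\le q(B,u,x_i)$ for all $u\ge\alpha_i$.
  Take $u:=\alpha_{n+1}$.
  By N1, $y_{n+1}=q(D,u,x_{n+1})$, and so, by N2, $q(D,u,\cdot)=q(B,u,\cdot)$.
  Therefore,
  \[
    (n+1)Q(D,z_{n+1},1)
    \ge
    N^{\le}(D,u)+1
    =
    N^{\le}(B,u)
    \ge
    |\{i\le n+1\mid\alpha_i\le\alpha_{n+1}\}|.
  \]
  Hence $Q(D,z_{n+1},1)$ is at least the uniform random variable \eqref{eq:rank},
  which gives the first inequality in \eqref{eq:conservative}.

  For the second inequality redefine $\alpha_i$ as the smallest solution,
  so that $y_i\ge q(B,u,x_i)$ for all $u\le\alpha_i$.
  With $u:=\alpha_{n+1}$ we obtain in the same way
  \[
    (n+1)Q(D,z_{n+1},0)
    \le
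    N^{<}(D,u)
    =
    N^{<}(B,u)
    \le
    |\{i\le n\mid\alpha_i<\alpha_{n+1}\}|,
  \]
  so that $Q(D,z_{n+1},0)$ is at most \eqref{eq:rank}.
\end{proof}

In terms of quantiles, the second inequality in \eqref{eq:conservative} says that, for $k=1,\dots,n$,
\begin{equation}\label{eq:envelope}
  \Prob\Bigl(y\le\max\{q(D,u,x)\mid N^<(D,u)<k\}\Bigr)
  \ge
  \frac{k}{n+1},
\end{equation}
where $(x,y)$ is the test observation.
When all curves are horizontal, the maximum is the $k$th smallest training label,
and \eqref{eq:envelope} is the classical property of order statistics.

\section{Penalized M-quantile regression}
\label{sec:M}

We now show that neutral families are plentiful.
Let $\Phi:\mathbf{X}\to H$ be a measurable feature map into a separable Hilbert space.
Let the penalty $\Omega:H\to(-\infty,\infty]$ be lower semicontinuous, not identically infinite,
and $\lambda$-strongly convex for some $\lambda>0$.
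Let $\psi_u(r)\in[-1,1]$ be Lipschitz in $(u,r)$ and increasing in $r$, with $\psi_u(0)=0$,
and define the loss $\ell_u(r):=\int_0^r\psi_u(t)\dd t\ge0$.
Set
\begin{equation}\label{eq:curve}
  q(D,u,x):=u+\langle\theta,\Phi(x)\rangle,
\end{equation}
where $\theta$ is the unique minimizer of
\begin{equation}\label{eq:objective}
  J_{D,u}(\theta)
  :=
  \sum_{(x_i,y_i)\in D}
  \ell_u\bigl(y_i-u-\langle\theta,\Phi(x_i)\rangle\bigr)
  +
  \Omega(\theta).
\end{equation}
The ingredients $\Phi$, $\Omega$, and $\psi$ may depend on $n$,
but they are the same for all bags and are chosen without looking at the data.

Our main example is the smoothed quantile loss
\begin{equation}\label{eq:psi}
  \psi_u(r):=\min\bigl(w(u),\max(w(u)-1,r/h)\bigr),
  \qquad
  w(u):=\frac{1}{1+e^{-u}},
\end{equation}
where $h>0$ is arbitrary.
The curve at level $u$ is then an M-quantile \cite{Breckling/Chambers:1988}
aiming at the conditional quantile of order $w(u)$.
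The offset $u$ in \eqref{eq:curve} makes the curves sweep the whole real line;
a lightly penalized intercept can absorb it at moderate levels.
Admissible penalties include ridge and kernel penalties
and, after adding an arbitrarily small ridge term,
the lasso, the group lasso, trend filtering, and closed convex constraints.

\begin{proposition}\label{prop:neutral}
  The function \eqref{eq:curve} is a neutral family of curves, and it is Lipschitz in $u$.
\end{proposition}

\begin{proof}
  Write $\Phi_i:=\Phi(x_i)$ and $r_i(u,\theta):=y_i-u-\langle\theta,\Phi_i\rangle$.
  The minimizer satisfies
  $\sum_i\psi_u(r_i(u,\theta))\Phi_i\in\partial\Omega(\theta)$.
  By strong convexity it is within $\sum_i\|\Phi_i\|/\lambda$ of the minimizer of $\Omega$,
  so $q(D,u,x)-u$ is bounded in $u$.
  If $\theta'$ is the minimizer at level $u'$,
  strong convexity and then the monotonicity of $\psi_u$ give
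  \begin{align*}
    \lambda\|\theta-\theta'\|^2
    &\le
    \sum_i\bigl(\psi_u(r_i(u,\theta))-\psi_{u'}(r_i(u',\theta'))\bigr)\langle\theta-\theta',\Phi_i\rangle\\
    &\le
    \sum_i\bigl(\psi_u(r_i(u,\theta'))-\psi_{u'}(r_i(u',\theta'))\bigr)\langle\theta-\theta',\Phi_i\rangle.
  \end{align*}
  Hence $\theta$ is Lipschitz in $u$.
  In the same way it is continuous in the $y_i$ and $\Phi_i$, so $q$ is measurable.

  To check neutrality, fix $D$, $u$, and $z=(x,y)$.
  Put $J:=J_{D,u}$ and $r(\theta):=y-u-\langle\theta,\Phi(x)\rangle$.
  Now let $\theta$ minimize $J$ and let $\theta'$ minimize $J+\ell_u\circ r$.
  If $r(\theta)=0$, then $\theta$ minimizes both addends, and so $\theta'=\theta$; this is N2.
  If $r(\theta')=0$, then, since $\ell_u'(0)=0$,
  \[
    J(\theta')
    \le
    J(\theta'+t(\theta-\theta'))+\ell_u(t\,r(\theta))
    \le
    J(\theta')+t(J(\theta)-J(\theta'))+o(t)
  \]
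  as $t\downarrow0$.
  Thus $J(\theta')\le J(\theta)$, and again $\theta'=\theta$.
  Finally, suppose $r(\theta)r(\theta')<0$.
  Some $\theta''$ strictly between $\theta$ and $\theta'$ has $r(\theta'')=0$,
  and $J(\theta'')\le J(\theta')$ by convexity.
  Then $\theta''$ also minimizes $J+\ell_u\circ r$, contradicting uniqueness.
  This proves N1.
\end{proof}

\begin{remark}
  None of $\lambda$, $h$, and the dimension of $H$ appears in Theorem~\ref{thm:main}.
  The residuals on the training sequence may be far smaller than those on new data,
  but only their signs are used.
  Some smoothing is needed for N1:
  ordinary quantile regression typically passes exactly through several observations that do influence it.
\end{remark}

\section{Exact validity}
\label{sec:exact}

A family of curves is \emph{non-crossing} if $q(D,u,x)$ is strictly increasing in $u$ for all $D$ and $x$.
For such a family let $A(D,(x,y))$ be the unique $u$ with $q(D,u,x)=y$.
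This is the M-quantile coefficient of the observation \cite{Chambers/Tzavidis:2006},
and it is a conformity score of the nested type \cite{Gupta/etal:2019}.

\begin{algorithm}[bt]
  \caption{Neutral Predictive System for a non-crossing family}
  \label{alg:NPS}
  \begin{algorithmic}
    \Require A training bag $D$ of observations $(x_i,y_i)$, $i=1,\dots,n$.
    \For{$i\in\{1,\dots,n\}$}
      \State Find $u_i$ such that $q(D,u_i,x_i)=y_i$ and store the curve $q(D,u_i,\cdot)$.
    \EndFor
    \For{each test object $x$}
      \State Evaluate the stored curves: $C_i:=q(D,u_i,x)$, $i=1,\dots,n$.
      \State Output the predictive distribution \eqref{eq:C}.
    \EndFor
  \end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exact}
  The NPS based on a non-crossing neutral family is an RPS.
  It coincides with the full CPS based on $A$
  and with the CCPS based on $A$ with $K=n$ folds.
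  In the notation of Algorithm~\ref{alg:NPS},
  \begin{equation}\label{eq:C}
    Q(D,(x,y),\tau)
    =
    \frac{|\{i\mid C_i<y\}|+\tau|\{i\mid C_i=y\}|+\tau}{n+1}.
  \end{equation}
\end{theorem}

\begin{proof}
  Let $z=(x,y)$ and $u:=A(D,z)$.
  The counts are increasing in the level,
  so the extrema in \eqref{eq:Q0} and \eqref{eq:Q1} are attained at $u$.
  Thus the NPS has the form \eqref{eq:CCPS}, with $\beta_i$ equal to $1$, $\tau$, or $0$
  according as $\sigma_i:=\sign(q(D,u,x_i)-y_i)$ is $1$, $0$, or $-1$.
  The other three expressions have the same form,
  and it remains to compare the signs that define them.

  Strict monotonicity gives $\sigma_i=\sign(u-u_i)=\sign(y-C_i)$, which proves \eqref{eq:C}.
  By N2, $q(D+z,u,\cdot)=q(D,u,\cdot)$.
  Hence $A(D+z,z)=u$ and
  \[
    \sign\bigl(A(D+z,z)-A(D+z,z_i)\bigr)
    =
    \sign\bigl(q(D+z,u,x_i)-y_i\bigr)
    =
    \sigma_i.
  \]
  So the NPS equals \eqref{eq:rank} for exchangeable scores, and R2 holds;
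  R1 is part of Theorem~\ref{thm:main}.
  Finally, N1 and N2 give $q(D-z_i,u_i,\cdot)=q(D,u_i,\cdot)$.
  Hence $A(D-z_i,z_i)=u_i$ and
  \[
    \sign\bigl(A(D-z_i,z)-A(D-z_i,z_i)\bigr)
    =
    \sign\bigl(y-q(D-z_i,u_i,x)\bigr)
    =
    \sign(y-C_i).
    \qedhere
  \]
\end{proof}

Apart from at most $n$ values of $y$,
the lower and upper distributions in \eqref{eq:C} differ by $1/(n+1)$.
All fitting is done before any test object is seen.
If only the $k$th quantile is wanted, it is given by a single curve,
which can be approached by bisection on $u$ using the count $N^<(D,u)$.
A coincidence of full and leave-one-out cross-conformal p-values
was noticed for a particular classification problem in \cite[Proposition~5]{Vovk:2026}.

The following construction gives non-crossing families.
Let $V$ be a finite set of \emph{cells} and $c:\mathbf{X}\to V$ be measurable;
$V$ may be much larger than $n$.
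For $v,v'\in V$ let $\phi_{vv'}:\R\to[0,\infty]$ be convex and lower semicontinuous with $\phi_{vv'}(0)=0$.
Fix $\lambda>0$, use the loss \eqref{eq:psi}, and set $q(D,u,x):=g_{c(x)}$, where $g\in\R^V$ minimizes
\begin{equation}\label{eq:graph}
  \sum_{(x_i,y_i)\in D}\ell_u(y_i-g_{c(x_i)})
  +
  \frac{\lambda}{2}\sum_{v}(g_v-u)^2
  +
  \sum_{v,v'}\phi_{vv'}(g_v-g_{v'}).
\end{equation}
This is the special case of \eqref{eq:objective} with $\theta_v=g_v-u$.
Taking $\phi_{vv'}(t)$ proportional to $|t|$ or $t^2$ on the edges of a graph
gives the fused lasso or Laplacian smoothing.
Taking it to be $0$ on a half-line or on a bounded interval, and $\infty$ elsewhere,
gives isotonic regression for any partial order or Lipschitz regression.

\begin{proposition}\label{prop:graph}
  The family defined by \eqref{eq:graph} is neutral and non-crossing.
\end{proposition}

\begin{proof}
  Neutrality follows from Proposition~\ref{prop:neutral}.
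  The rest is a comparison argument familiar from submodular minimization \cite{Topkis:1978}.
  Let $g$ and $g'$ be the minimizers at levels $u<u'$.
  Suppose $\max_v(g_v-g'_v)\ge0$, and let $S$ be the set of cells attaining this maximum.
  Replace $g$ by $g-t\II_S$ and $g'$ by $g'+t\II_S$, where $t>0$ is small,
  and consider the sum of the two objectives.

  A term $\phi_{vv'}$ is affected only if exactly one of $v$ and $v'$ is in $S$.
  In that case its two arguments are different and each moves by $t$ towards the other,
  so by convexity the sum of its two values does not increase.
  The derivative of the remaining terms at $t=0$ is
  \[
    \sum_{i:c(x_i)\in S}
    \bigl(\psi_u(y_i-g_{c(x_i)})-\psi_{u'}(y_i-g'_{c(x_i)})\bigr)
    +
    \lambda\sum_{v\in S}\bigl(g'_v-g_v+u-u'\bigr).
  \]
  The first sum is at most $0$, since \eqref{eq:psi} is increasing in both $u$ and $r$,
  and the second is negative.
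  So the sum of the objectives decreases, which is impossible.
\end{proof}

Curves fitted by general linear or kernel methods can cross,
and then \eqref{eq:envelope} involves an envelope of curves.
It is natural to ask what happens if we simply use one curve at which the count reaches $k$.
Call $v\in\R$ a \emph{$k$-passage} if $N^<(D,\cdot)$ is less than $k$ immediately to one side of $v$
and at least $k$ immediately to the other side.

\begin{theorem}\label{thm:signed}
  Let $q$ be a neutral family that is Lipschitz in $u$, let $k\in\{1,\dots,n\}$,
  and suppose that under $P$ the label has a conditional density given the object.
  Almost surely, there is a finite odd number of $k$-passages $v_1<\dots<v_M$.
  Setting $I_m:=\II_{\{y<q(D,v_m,x)\}}$ for the test observation $z=(x,y)$, we have
  \begin{equation}\label{eq:signed}
    \Expect\bigl(I_1-I_2+I_3-\dots+I_M\mid D+z\bigr)=\frac{k}{n+1}
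    \quad\text{a.s.}
  \end{equation}
  Consequently, for any $k$-passage $v$ chosen using the training data,
  \begin{equation}\label{eq:single}
    \left|\Prob\bigl(y<q(D,v,x)\bigr)-\frac{k}{n+1}\right|
    \le
    \Expect\sum_{m<M}|I_m-I_{m+1}|.
  \end{equation}
\end{theorem}

The conditional expectation given the bag $D+z$ is the average over the $n+1$ choices of the test observation.
Training sequences with a single $k$-passage contribute nothing to the right-hand side of \eqref{eq:single},
even if their curves cross.

\begin{proof}
  By Banach's theorem \cite{Banach:1925},
  a Lipschitz function on a compact interval takes almost every value finitely often.
  As $q(D,u,x)\to\pm\infty$, the same holds for $q(D,\cdot,x)$ on $\R$.
  By N1, an observation of a bag lies on the curve fitted to that bag
  exactly when it lies on the curve fitted without it.
  Hence, almost surely, each observation in an IID bag lies on the curves of that bag at finitely many levels.
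  So $N^<(D,\cdot)$ is a step function going from $0$ to $n$, and $M$ is finite and odd.

  Let $B:=D+z_{n+1}$.
  If $z_i$ and $z_j$, $i\ne j$, both lie on $q(B,u,\cdot)$,
  they both lie on $q(B-z_j,u,\cdot)$.
  Then $u$ belongs to a finite set determined by $B-z_j$,
  and $y_j$ belongs to a finite set determined by $B-z_j$ and $x_j$.
  This event has probability zero, and we exclude it.

  For $j=1,\dots,n+1$ consider the step functions
  \[
    a_j(u):=\II_{\{N^<(B-z_j,u)<k\}},
    \qquad
    b_j(u):=\II_{\{y_j<q(B,u,x_j)\}}=\II_{\{y_j<q(B-z_j,u,x_j)\}},
  \]
  and write $\delta f(u):=f(u+)-f(u-)$.
  Suppose $z_j$ lies on $q(B,u,\cdot)$.
  Then this curve equals $q(B-z_j,u,\cdot)$ and contains no other observation.
  So near $u$ the functions $b_i$, $i\ne j$, are constant and sum to $N^<(B-z_j,\cdot)$.
  It follows that $a_j$ is constant near $u$
  and that the jump of $\min(\sum_ib_i,k)$ at $u$ is $a_j(u)\,\delta b_j(u)$.
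  Since $\min(\sum_ib_i,k)$ goes from $0$ to $k$,
  \[
    \sum_{j=1}^{n+1}\sum_u a_j(u)\,\delta b_j(u)=k.
  \]
  The functions $a_j$ and $b_j$ have no common discontinuities,
  and $a_jb_j$ vanishes near $\pm\infty$.
  So the inner sum equals $-\sum_ub_j(u)\,\delta a_j(u)$,
  which is the alternating sum in \eqref{eq:signed} when $z_j$ is the test observation.
  Averaging over $j$ proves \eqref{eq:signed}.
  Each $I_m$ differs from the alternating sum by at most $\sum_{l<M}|I_l-I_{l+1}|$.
  If this bound is integrable, so is the alternating sum, and \eqref{eq:single} follows;
  otherwise \eqref{eq:single} is trivial.
\end{proof}

\section{Universal consistency of neutral predictive systems}
\label{sec:univ}

We first check that an NPS is accurate whenever its curves are, whether or not they cross.
Suppose the conditional distribution functions $F(\cdot\mid x)$ of $P$ are continuous.
Measure the error of the curves by
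\[
  \Delta(D,x):=\sup_u\bigl|F(q(D,u,x)\mid x)-w(u)\bigr|,
\]
and let $\Delta_n$ be this random variable for a bag of $n$ IID observations and an independent test object.

\begin{proposition}\label{prop:accuracy}
  For every NPS, every $P$ with continuous $F(\cdot\mid x)$, and every $t>0$,
  \begin{multline*}
    \Expect\sup_{y,\tau}\bigl|Q(D,(x,y),\tau)-F(y\mid x)\bigr|\\
    \le
    \Expect\Delta_n+t+\Prob(\Delta_{n-1}>t)+\sqrt{\frac{\pi}{2n}}+\frac{1}{n+1}.
  \end{multline*}
\end{proposition}

\begin{proof}
  The variables $U_i:=F(y_i\mid x_i)$, $i\le n$, are independent and uniform.
  Let $\kappa$ be the Kolmogorov distance between their empirical distribution and the uniform one.
  The Dvoretzky--Kiefer--Wolfowitz inequality
  $\Prob(\kappa>s)\le2e^{-2ns^2}$ \cite{Massart:1990} gives $\Expect\kappa\le\sqrt{\pi/(2n)}$.
  Suppose $\Delta(D-z_i,x_i)\le t$.
  Then, by N1, for all $u$,
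  \[
    U_i<w(u)-t
    \Longrightarrow
    y_i<q(D,u,x_i),
    \qquad
    y_i\le q(D,u,x_i)
    \Longrightarrow
    U_i\le w(u)+t.
  \]
  Therefore, $N^<(D,u)/n$ and $N^{\le}(D,u)/n$ differ from $w(u)$ by at most
  \[
    \eta:=t+\kappa+\frac1n|\{i\mid\Delta(D-z_i,x_i)>t\}|.
  \]
  The levels in \eqref{eq:Q1} satisfy $w(u)\le F(y\mid x)+\Delta(D,x)$,
  and those in \eqref{eq:Q0} satisfy $w(u)\ge F(y\mid x)-\Delta(D,x)$.
  So the supremum is at most $\Delta(D,x)+\eta+1/(n+1)$, and it remains to take expectations.
\end{proof}

The bound involves the underlying algorithm trained on $n$ and $n-1$ observations
and the sampling error of $n$ calibration observations.
It also bounds half the expected maximal gap between the lower and upper distributions.

As in \cite{Vovk:2019COPA,Vovk/etal:2019},
a sequence of predictive systems is \emph{universally consistent}
if, for every $P$ and every bounded continuous $f$,
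\[
  \int f\dd Q_n-\Expect(f(y)\mid x)\to0
  \quad\text{in probability}.
\]
Here $(x,y)$ is the test observation, $Q_n$ is the predictive distribution function for its label,
and $\dd Q_n$ gives mass $Q_n(b+)-Q_n(a+)$ to $(a,b]$.
As in those papers, we allow randomized conformity measures.
Namely, we \emph{jitter} the labels:
each label $y_i$, including the postulated test label, is replaced by $y_i+s\xi_i$,
where $s>0$ and the $\xi_i$ are independent and uniform on $[0,1]$.
The jittered observations are IID, so Theorem~\ref{thm:exact} still applies.

\begin{theorem}\label{thm:universal}
  Let $\mathbf{X}$ be a standard Borel space.
  Let $V_1,V_2,\dots$ be a refining sequence of finite measurable partitions
  that generates its $\sigma$-algebra, with $|V_n|=o(n)$.
  For training size $n$ use \eqref{eq:graph} with $V=V_n$, $\lambda=1$,
  and $\phi_{vv'}(t)=\gamma_{vv'}|t|$, where $\gamma_{vv'}\ge0$ and $\sum_{v,v'}\gamma_{vv'}=o(n)$.
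  Jitter the labels, choosing $s=s_n$ and $h=h_n$ so that $s_n\to0$ and $h_n/s_n\to0$.
  The resulting NPS, which is an exactly valid CCPS, is universally consistent.
\end{theorem}

\begin{proof}
  The system sees objects only through their cells,
  so we may apply Proposition~\ref{prop:accuracy} with cells as objects and with jittered labels.
  The distribution function $F_v$ of the jittered label in cell $v$ is $(1/s)$-Lipschitz.
  We show that $\Delta_n$ and $\Delta_{n-1}$, both computed with the parameters for size $n$,
  tend to $0$ in probability.

  Let $v$ be the cell of the test object, $n_v$ the number of training observations in it,
  $\hat F_v$ the empirical distribution function of their jittered labels,
  and $\Gamma_v:=\sum_{v'}(\gamma_{vv'}+\gamma_{v'v})$.
  A cell of probability $p$ satisfies $\Expect(1/(n_v+1))\le1/(np)$ for either sample size.
  Summing over the cells,
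  \begin{equation}\label{eq:cells}
    \Expect\frac{1+\Gamma_v}{n_v+1}
    \le
    \frac{|V_n|+2\sum_{v',v''}\gamma_{v'v''}}{n}
    \to0.
  \end{equation}
  Fix $\epsilon>0$.
  Choose $T$, not depending on $n$, such that $w(-T)=1-w(T)\le\epsilon$
  and the jittered label is outside $(-T,T)$ with probability at most $\epsilon^2$.
  By Markov's inequality, $F_v(-T)+1-F_v(T)\le\epsilon$ with probability at least $1-\epsilon$.
  Assume this, and that $n_v>0$.

  Suppose $F_v(g_v)>w(u)+\epsilon$ for the minimizer $g$ at some level $u$.
  Then $g_v>-T$ and $u<T$.
  Since $\psi_u(r)\le w(u)-\II_{\{r\le-h\}}$, optimality in the coordinate $g_v$ gives
  \[
    n_v\bigl(w(u)-\hat F_v(g_v-h)\bigr)
    \ge
    \sum_{i:c(x_i)=v}\psi_u(y_i+s\xi_i-g_v)
    \ge
    g_v-u-\Gamma_v
    \ge
    -2T-\Gamma_v.
  \]
  Hence $F_v(g_v)-w(u)\le\rho$, where
  \[
    \rho:=\frac hs+\sup_y|\hat F_v(y)-F_v(y)|+\frac{2T+\Gamma_v}{n_v}.
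  \]
  The case $F_v(g_v)<w(u)-\epsilon$ is symmetric, using $\psi_u(r)\ge w(u)-\II_{\{r\le h\}}$.
  Thus the error $\Delta$ is at most $\max(\epsilon,\rho)$.
  By \eqref{eq:cells} and the Dvoretzky--Kiefer--Wolfowitz inequality, $\rho\to0$ in probability.
  Since $\epsilon$ is arbitrary, $\Delta_n\to0$ and $\Delta_{n-1}\to0$ in probability.

  Proposition~\ref{prop:accuracy} now yields random variables $\eta_n\to0$ in probability such that, for all $y$,
  \[
    G_n(y-s_n\mid x)-\eta_n\le Q_n(y)\le G_n(y+s_n\mid x)+\eta_n,
  \]
  where $G_n(\cdot\mid x)$ is the distribution function of the original label given the cell of $x$.
  We may use the same test object $x$ for all $n$.
  By the martingale convergence theorem,
  almost surely $G_n(y\mid x)\to F(y\mid x)$ for all rational $y$,
  where $F(\cdot\mid x)$ is the conditional distribution function under $P$.
  So every subsequence has a further subsequence along which, almost surely,
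  $Q_n(y)\to F(y\mid x)$ at all continuity points of $F(\cdot\mid x)$.
  The measures $\dd Q_n$ have mass at most $1$, so along it they converge weakly,
  which proves the theorem.
\end{proof}

\section{Cross-conformal predictive systems with larger folds}
\label{sec:CCPS}

Theorem~\ref{thm:exact} provides exactly valid CCPS with folds of size one.
The next result shows that with larger equal folds exact validity leaves almost no room for learning.

\begin{theorem}\label{thm:folds}
  Let $A$ be deterministic, and suppose the CCPS \eqref{eq:CCPS}
  with $K\ge2$ folds of size $m\ge2$ satisfies R2.
  There is a total preorder on $\mathbf{Z}$ such that,
  for every bag $E$ of size $n-m$, every $a\in E$, and every $b\in\mathbf{Z}$,
  the scores $A(E,a)$ and $A(E,b)$ compare as $a$ and $b$ do in this preorder.
  In particular, if $A(E,(x,y))=y-\hat y_E(x)$,
  then $\hat y_E(x)-\hat y_E(x')$ does not depend on $E$ for any objects $x$ and $x'$.
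\end{theorem}

\begin{proof}
  We compute the second moment of \eqref{eq:CCPS}
  by a version of the count of circular triads \cite{Kendall/Smith:1940}.
  The test observation and $z_i$ are exchangeable given the bag used to compare them.
  So, if they are tied with probability $p$,
  \[
    \Expect(\beta_i^2+2\tau\beta_i)=2\cdot\frac{1-p}{2}+p=1.
  \]
  Therefore,
  \begin{equation}\label{eq:moment}
    \Expect(\beta_1+\dots+\beta_n+\tau)^2
    =
    \frac13+n+\sum_{i\ne j}\Expect\beta_i\beta_j.
  \end{equation}

  For any pairwise comparisons among three items
  let $\beta_{ab}$ be $1$, $\tau$, or $0$ according as $a$ is above, tied with, or below $b$,
  and let $W$ be the mean over $\tau$ of $\beta_{12}\beta_{13}+\beta_{21}\beta_{23}+\beta_{31}\beta_{32}$.
  Then $W=1$ if the comparisons form a total preorder.
  Otherwise $W$ is $0$, $1/2$, or $5/6$, for zero, one, or two ties, respectively.

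  If $i$ and $j$ are in the same fold, $z_i$, $z_j$, and $z$ are exchangeable
  and are scored by the same function, so $\Expect\beta_i\beta_j=1/3$.
  For $i$ and $j$ in different folds,
  draw independently from $P$ three observations $\zeta_1,\zeta_2,\zeta_3$,
  a bag $C$ of size $n-2m$, and bags $R_1,R_2,R_3$ of size $m-1$.
  For $l=1,2,3$ compare the two observations other than $\zeta_l$ using $A(C+R_l+\zeta_l,\cdot)$.
  Each of the three products in $W$ is distributed as $\beta_i\beta_j$,
  so $\Expect\beta_i\beta_j=\Expect W/3\le1/3$.
  By R2, \eqref{eq:moment} equals $(n+1)^2/3$, which forces $W=1$ almost surely.
  Letting $P$ be uniform on finite sets,
  we see that these three comparisons form a total preorder
  for all values of $C$, $R_l$, and $\zeta_l$.

  Take $\zeta_1=\zeta_2=a$ and $\zeta_3=b$.
  As $\zeta_1$ and $\zeta_2$ are tied,
  $a$ and $b$ compare in the same way under $C+R_1+a$ and under $C+R_2+a$.
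  Since $m-1\ge1$, we can change the elements of a bag one at a time,
  and so the comparison of $a$ and $b$ is the same for all bags $E$ containing $a$.
  It is likewise the same for all $E$ containing $b$,
  and some $E$ contains both, because $n-m\ge2$.
  This defines a comparison of $a$ and $b$ that does not refer to $E$.
  It is transitive, since one bag containing $a$ and $b$
  gives all the comparisons among $a$, $b$, and any third observation.

  For the last statement take $a=(x_a,y_a)\in E$.
  The label $y$ for which $(x,y)$ is tied with $a$ is $y_a+\hat y_E(x)-\hat y_E(x_a)$.
  So $\hat y_E(x)-\hat y_E(x')$ is the same for all bags containing $a$.
  It remains to note that, for any two bags, some third bag shares an element with each.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For M-quantile regression with a smooth Lipschitz loss and a strongly convex penalty,
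conservatively valid predictive distributions can be computed
from the fits to the training sequence alone.
For non-crossing families they are exactly valid,
and full conformal, leave-one-out cross-conformal, and in-sample calibration give the same result.

Unlike split conformal prediction, our method does not accept an arbitrary underlying algorithm,
and its guarantees do not cover features or penalties tuned on the same data.
The guarantees are marginal over the training sequence and the test object.
When curves cross, \eqref{eq:Q0} and \eqref{eq:Q1} require the whole path of solutions in $u$,
and the gap between them may be substantial if the curves are inaccurate.
We have not studied the method experimentally.

It would be useful to know which other penalties prevent crossing
and how large the right-hand side of \eqref{eq:single} is for high-dimensional linear and kernel methods.
Another open problem is whether non-convex algorithms,
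such as neural networks or random forests,
can be made neutral at a modest computational cost.

\end{document}
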